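# A Sharp Sampling Threshold for Causal Aliasing in Linear Gaussian Networks of Unrestricted Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Slow sampling can make different causal structures indistinguishable. This paper determines the sampling period at which this happens for stable linear Gaussian networks of unrestricted order. We consider Input/Output structures on $p$ processes in which some process reaches all the others and every contemporaneous link also has a lagged component. If the period $k$ exceeds $p$, each such structure exactly reproduces every positive definite spectral density with summable covariances, and it does so with a finite-order system when the density is rational. If $k=p$, each reproduces an open dense set of densities. If $k<p$ and the network has an exogenous process, the law of the samples identifies that process for a Baire-generic system. The last result follows from a separation theorem, which decides by vertex cuts when a causal filter of some sampled series can be independent of others.**

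***Index Terms*—Aliasing, cause effect analysis, graphical models, identifiability, minimum-phase filters, subsampled time series**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $[p]$ | $\{0,1,\cdots,p-1\}$, with $p\ge2$. |
| $k,\ \zeta$ | Sampling period, and $\zeta=e^{2\pi i/k}$. |
| $\mathbb T$ | Unit circle. |
| $f^*(z)$ | $f(1/z)^\top$. |
| $\mathrm{An}(B)$ | Ancestors of the vertex set $B$, including $B$. |

## I. INTRODUCTION

Sensors are often slower than the systems they monitor. Costanzo and Yağan [1] use the term *causal aliasing* for the resulting confusion between Input/Output (I/O) structures. Their example is a chain of three processes which, sampled at every second step, appears to bypass its middle process. Their Causal Dynamic Graph (CDG) model deliberately places no bound on the order of the dynamics. This suggests a question: when the order is unrestricted, how slowly can a network be sampled before even the origin of its influences is lost?

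For linear Gaussian CDGs, we show that the answer is the number of processes. We treat rooted structures whose contemporaneous links also have lagged components, and we consider two scenarios.

In the first scenario, the period $k$ is at least the number $p$ of processes. For $k>p$, aliasing is total. A chain in any order, a star with any center, and a feedback ring all generate exactly the same set of sampled laws, and no hidden process is needed to achieve this. For $k=p$, they share an open dense set of laws.

In the second scenario, $k<p$. Here a generic system reveals its exogenous process, if it has one. In a network without feedback, it also reveals every process that is a bottleneck for more than $k$ processes, counting itself. Monitoring more processes therefore compensates for sampling more slowly. These conclusions concern the exact law of the data; we do not give a finite-sample procedure.

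Section II collects the background, and Section III discusses earlier work. Section IV defines the model and states the threshold theorem. Section V treats $k\ge p$, and Section VI treats $k<p$. Section VII gives examples and limitations, and Section VIII concludes.

## II. BACKGROUND ON FILTERS AND PATHS

### A. Filters and Spectral Densities

Let $W$ be the Banach algebra of series $f(z)=\sum_{n\in\mathbb Z}f[n]z^n$ with real, absolutely summable coefficients. The variable $z$ acts as the lag operator. The causal filters $W_+$ are those with $f[n]=0$ for $n<0$. A **unit**, or minimum-phase filter, is an invertible element of $W_+$; equivalently, it has no zero in the closed unit disc. The units form an open subset of $W_+$.

Let $\mathcal H=\{Z\in W^{p\times p}:Z^*=Z\}$. For $Z\in\mathcal H$, put $Z^+=\frac12Z[0]+\sum_{n>0}Z[n]z^n$, so that $Z=Z^++(Z^+)^*$. Let $\mathcal P_m$ be the set of elements of $W^{m\times m}$ that are Hermitian positive definite on $\mathbb T$, and let $\mathcal P=\mathcal P_p$.

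**Decimation** is the bounded linear map $(\downarrow f)(z)=\sum_nf[kn]z^n$. It satisfies

$$(\downarrow f)(z^k)=\frac1k\sum_{l\in[k]}f(\zeta^lz),\qquad \downarrow\big(a(z^k)\,f\,b(z^k)\big)=a\,(\downarrow f)\,b.\tag{1}$$

**Fact 1** (Wiener–Lévy) [2]. *Smooth functions on $\mathbb T$ with $f(\bar z)=\overline{f(z)}$ belong to $W$, and $C^1$ convergence implies convergence in $W$. The set $\mathcal P_m$ is closed under inverses and square roots. If $q\in W$ has no zero on an arc $J=\{e^{i\theta}:|\theta|\le\beta\}$ with $\beta<\pi$, then $q=\pm e^\psi$ on $J$ for some $\psi\in W$.*

**Fact 2** (Spectral Factorization) [3]. *Every $\Psi\in\mathcal P_m$ equals $FF^*$ for some $F$ invertible in $W_+^{m\times m}$. If $\Psi$ is rational, so is every such $F$.*

**Fact 3** (Implicit Functions). *Let $\Xi(u,\lambda)$ be a $C^1$ map of Banach spaces such that $\partial_u\Xi(u_0,\lambda_0)$ has a bounded right inverse. Then $\Xi(u,\lambda)=Z$ has a solution $u$ near $u_0$ whenever $(Z,\lambda)$ is sufficiently near $(\Xi(u_0,\lambda_0),\lambda_0)$.*

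### B. Disjoint Paths

**Definition 1.** *For vertex sets $C,U$ of a directed graph, $\kappa(C,U)$ is the largest number of vertex-disjoint directed paths from $C$ to $U$. Paths of length zero are allowed.*

By Menger's theorem, $\kappa(C,U)$ is also the smallest size of a vertex set that meets every such path. The function $\kappa(C,\cdot)$ is the rank function of a matroid [4], so the matroid partition theorem [5] gives the following.

**Fact 4.** *If $|U'|\le k\,\kappa(C,U')$ for all $U'\subseteq U$, then $U$ can be partitioned into possibly empty sets $U_l$, $l\in[k]$, with $\kappa(C,U_l)=|U_l|$.*

## III. LIMITATIONS OF EXISTING RESULTS ON SUBSAMPLING

That sampling distorts causality has been known at least since Sims [6]. Solo [7], Anderson, Deistler and Dufour [8], and Barnett and Seth [9] analyze how Granger causality changes when a model is sampled, and how spurious causality arises. These works do not determine the set of all sampled laws that a given structure can generate.

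Positive results have relied on other information. Danks and Plis [10] study first-order graphs. Gong et al. [11] and Tank et al. [12] use first-order models with non-Gaussian noise. Anderson et al. [13] use a finite order and a process observed at the full rate. Reiter [14] identifies effects in a given graph by means of instruments. Butler et al. [15] ask whether a causal Nyquist rate can be defined, and suggest examining the bandwidth of the mechanisms. Our threshold requires no bound on order or bandwidth, and it is matched by an exact converse.

Several ingredients of our proofs come from earlier work. Invariance of Granger causality under minimum-phase filtering appears in [7], [9]. The relation between rank and vertex cuts is due to van der Woude [16] for transfer matrices, and to Sullivant, Talaska and Draisma [17] for covariances. Georgiou and Lindquist [18] study the growth of spectral rank under subsampling. Cancelling a common input by filtering several outputs is familiar from blind channel identification [19]. Our use of essential singularities is modeled on the theory of cyclic vectors for the backward shift [20].

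## IV. THE SAMPLED LINEAR CDG MODEL

**Definition 2.** *A **system** is a matrix $A\in W_+^{p\times p}$ such that $\det A(z)\ne0$ for $|z|\le1$ and the off-diagonal entries of $A(0)$ form an acyclic graph. Its output is the stationary solution of*

$$A(z)\mathbf x=\mathbf e,\qquad \mathbf e[t]\ \text{i.i.d.}\ \mathcal N(0,I).$$

*Its **I/O structure** is $\mathcal S=(\mathcal G^{\mathcal C},\mathcal G^{\mathcal I})$. For $i\ne j$, we have $i\to j$ in $\mathcal G^{\mathcal C}$ if $A_{ji}$ is nonconstant, and $i\to j$ in $\mathcal G^{\mathcal I}$ if $A_{ji}(0)\ne0$.*

Since $\det A(0)=\prod_jA_{jj}(0)$, row $j$ can be solved for $x_j[t]$. This is the stationary linear Gaussian case of the CDG in [1]. The dependence of a process on its own past is unrestricted and is not recorded in $\mathcal S$. Paths and ancestors refer to the generative graph $\mathcal G^{\mathcal C}\cup\mathcal G^{\mathcal I}$.

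**Definition 3.** *A structure is **admissible** if $\mathcal G^{\mathcal I}\subseteq\mathcal G^{\mathcal C}$. It is **rooted** if some vertex has a path to every other vertex. A **source** is a vertex without parents.*

Every strictly causal structure is admissible. Rooted structures may contain feedback, and they have at most one source.

Put $M=A^{-1}$. The samples $\mathbf y[t]=\mathbf x[kt]$ have spectral density

$$\Psi=\ \downarrow(MM^*)\in\mathcal P,$$

which determines their law. Let $\mathcal A_k(\mathcal S)$ be the set of these densities over all systems whose structure is exactly $\mathcal S$.

For admissible $\mathcal S$, let $\mathcal B_{\mathcal S}$ be the Banach space of $A\in W_+^{p\times p}$ whose off-diagonal entries vanish outside $\mathcal G^{\mathcal C}$ and have zero constant term outside $\mathcal G^{\mathcal I}$. The systems with structure $\mathcal S$ form an open subset of $\mathcal B_{\mathcal S}$. A property is **generic** if it fails only on a meager subset of these systems.

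**Theorem 1.** *Let $\mathcal S$ be admissible and rooted.*

1) *If $k>p$, then $\mathcal A_k(\mathcal S)=\mathcal P$. If $\Psi\in\mathcal P$ is rational, it is generated by a rational system with structure $\mathcal S$.*
2) *If $k=p$, then the interior of $\mathcal A_k(\mathcal S)$ is dense in $\mathcal P$.*
3) *If $k<p$ and $\mathcal S$ has a source $r$, then the source is generically identifiable. That is, a generic system with structure $\mathcal S$ shares its sampled density with no system, of any structure, in which some $v\ne r$ is a source.*

Part 1 needs rootedness, since otherwise two processes have no common ancestor and are independent. It implies that for $k>p$, no test of a rooted admissible structure has power greater than its size.

**Corollary 1.1.** *The source of an admissible rooted structure that has one is generically identifiable if and only if $k<p$.*

*Proof.* Part 3 covers $k<p$. For $k\ge p$, let $\mathcal S'$ be a strictly causal chain starting at some $v\ne r$. By parts 1 and 2, $\mathcal A_k(\mathcal S)$ meets the interior of $\mathcal A_k(\mathcal S')$. By continuity, a nonempty open set of systems with structure $\mathcal S$ is aliased with $\mathcal S'$. Such a set is not meager. □

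## V. ALIASING AT AND ABOVE THE THRESHOLD

When $k>p$, there is room to encode $p$ series in the frequencies of one fast signal while leaving a band unused. Away from that band, causal filters approximate noncausal ones. The main difficulty is to turn this approximation into equality, which we do by linearizing at the noncausal solution.

### A. Band-Limited Solutions

Throughout this subsection, $J=\{e^{i\theta}:|\theta|\le\beta\}$ with $\beta<\pi$. The function $\chi$ is smooth and even in $\theta$, positive for $|\theta|<\beta$, and zero elsewhere. We write $\Delta=\operatorname{diag}(z^{n_j})$ for integers $n_j$. Limits are taken in $W$.

**Lemma 1.**

a) *For $\psi\in W$, there are real polynomials $u_n$ with $\chi u_n\to\chi\psi$.*

b) *If $q\in W$ has no zero on $J$, there are units $h_n$ with $\chi h_n\to\chi q$.*

c) *If no component of $q\in W^p$ vanishes on $J$, then $\chi^2qq^*$ is a limit of matrices $\Delta gg^*\Delta^*$, where $g$ is a vector of units.*

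*Proof.* Let $\eta$ be smooth and even, equal to $1$ on $J$ and to $0$ near $-1$. For a Laurent polynomial $\psi$, apply Runge's theorem on a thin annular sector around the support of $\eta$. This gives polynomials with $\eta(u_n-\psi)\to0$ in $C^1$. Averaging $u_n(z)$ with $\overline{u_n(\bar z)}$ makes their coefficients real. Laurent polynomials are dense, so such a sequence exists for every $\psi\in W$. Since $\chi=\chi\eta$, this proves a).

For b), write $q=\pm e^\psi$ on $J$ and put $h_n=\pm e^{u_n}$. Then

$$\chi(h_n-q)=\chi q\,\big(e^{\eta(u_n-\psi)}-1\big)\to0.$$

For c), choose units $h_j$ with $\chi h_j$ near $\chi z^{-n_j}q_j$. Keeping $h$ fixed, factor $\chi^2+\delta=oo^*$ with $o$ a unit, put $g=oh$, and take $\delta>0$ small. □

**Lemma 2.** *Let $k>m$, $\beta>\pi m/k$, and $\Psi\in\mathcal P_m$. There is a $q\in W^m$, no component of which vanishes on $J$, such that $\downarrow(\chi^2qq^*)=\Psi$.*

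*Proof.* Let $v=(1,z,\cdots,z^{m-1})^\top$ and $Q=\ \downarrow(\chi^2vv^*)$. For every $z\in\mathbb T$, at least $m$ of the points $\zeta^lz$ lie in the interior of $J$. By (1) and the Vandermonde determinant, $Q\in\mathcal P_m$. Hence

$$q=(\Psi^{1/2}OQ^{-1/2})(z^k)\,v$$

solves the equation for any smooth unitary-valued $O$ with $O(\bar w)=\overline{O(w)}$. We choose $O$ to avoid zeros.

Call a constant unitary matrix $O$ *good at* $w\in\mathbb T$ if $a^\top Ob\ne0$ whenever $a^\top$ is a row of $\Psi^{1/2}(w)$ and $b=Q^{-1/2}(w)v(z)$ with $z\in J$ and $z^k=w$. These are finitely many conditions, with $a,b\ne0$.

Suppose $a^\top Ob=0$, and write $a^\top O=c^H$. For $\lambda\in\mathbb C$, the derivative of $a^\top Ob$ in the tangent direction $O(\lambda cb^H-\bar\lambda bc^H)$ is $\lambda|c|^2|b|^2$. Each condition therefore removes a closed submanifold of real codimension two from the unitary group. So the matrices good at $w$ form a nonempty path-connected set. At $w=\pm1$ the vector $a$ is real, and $a^\top Ob$ is a nonzero analytic function on $SO(m)$, so some real matrix is good there.

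Since $J$ is compact, goodness is an open condition on $(w,O)$. We can thus divide the upper half of $\mathbb T$ into finitely many closed arcs, each carrying a constant good matrix, with the first and last matrices real. At each junction, pass smoothly from one matrix to the next through matrices good at the junction, quickly enough to remain good. Extend to the lower half by conjugation. □

### B. Exact Minimum-Phase Solutions

For $g\in W_+^p$, define

$$\Gamma(g)=\ \downarrow(\Delta gg^*\Delta^*)\in\mathcal H.$$

This is the sampled density of one white noise passed through $p$ delayed filters. Call $g$ **regular** if its components are units and the derivative $D\Gamma(g)$ has a bounded right inverse.

**Proposition 1.** *If $k>p$, then for any $\Delta$, every $\Psi\in\mathcal P$ equals $\Gamma(g)$ for some regular $g$.*

*Proof.* Take $\chi$ and $q$ from Lemma 2 with $m=p$, and put $\Phi_0=\chi^2qq^*$.

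1) (A causal right inverse.) By Fact 1, there are $\rho_{ij}\in W$ equal to $(\Psi^{-1}(z^k)q)_j/q_i$ on $J$. By (1),

$$\downarrow\big(\rho_{ij}(\Phi_0)_{im}\big)=(\Psi^{-1}\downarrow\Phi_0)_{jm}=\delta_{jm}.$$

By Lemma 1a, we may replace the $\rho_{ij}$ with polynomials for which these identities hold up to an arbitrarily small error. For $Z\in\mathcal H$, let $RZ$ be the diagonal matrix with entries

$$(RZ)_{ii}=\sum_jZ^+_{ij}(z^k)\,\rho_{ij}(z)\in W_+.$$

The $(i,m)$ entry of $\downarrow((RZ)\Phi_0)$ is $\sum_jZ^+_{ij}\downarrow(\rho_{ij}(\Phi_0)_{im})$. We can therefore fix the polynomials so that the operator

$$L:Z\mapsto\ \downarrow\big((RZ)\Phi_0+\Phi_0(RZ)^*\big)$$

is within $1/2$ of the identity on $\mathcal H$. In particular, $L$ is invertible.

2) (Correcting small errors.) The map

$$\Xi(Z,\Phi)=\ \downarrow\big(e^{RZ}\,\Phi\,(e^{RZ})^*\big)$$

is smooth on $\mathcal H\times\mathcal H$. It satisfies $\Xi(0,\Phi_0)=\Psi$ and $\partial_Z\Xi(0,\Phi_0)=L$. By Fact 3, for every $\Phi$ near $\Phi_0$ there is a small $Z$ with $\Xi(Z,\Phi)=\Psi$. By continuity, $\partial_Z\Xi(Z,\Phi)$ is invertible.

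3) (Choosing a causal $\Phi$.) By Lemma 1c, we may take $\Phi=\Delta g'g'^*\Delta^*$ with $g'$ a vector of units. Then $g=e^{RZ}g'$ is a vector of units, and $\Gamma(g)=\Psi$. The invertible map $\partial_Z\Xi(Z,\Phi)$ equals $Z'\mapsto D\Gamma(g)[(RZ')g]$, so $g$ is regular. □

The operator $R$ is fixed before $g'$ is chosen. This is why the growth of the Runge approximants on the unused band does no harm.

For $k=p$, we will need another source of regularity.

**Lemma 3.** *If $0\le n_j<k$ for all $j$, then every vector $g$ of units with $\Gamma(g)\in\mathcal P$ is regular.*

*Proof.* Order the indices so that the $n_j$ are nondecreasing. Write $\Gamma(g)=FF^*$ as in Fact 2. Multiplying $F$ on the right by an orthogonal matrix, we may assume that $F(0)$ is upper triangular.

Given $Z\in\mathcal H$, write $F^{-1}Z(F^{-1})^*=X+X^*$ with $X$ causal and $X(0)$ upper triangular. Put $E=FXF^{-1}$, so that $E(0)$ is upper triangular.

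The matrix $\Delta^{-1}E(z^k)\Delta$ has entries $z^{n_j-n_i}E_{ij}(z^k)$. These are causal, because $n_j\ge n_i$ for $j\ge i$, while $z^k$ divides $E_{ij}(z^k)$ for $j<i$. The direction $\dot g=\Delta^{-1}E(z^k)\Delta g$ is thus causal, it is bounded and linear in $Z$, and

$$D\Gamma(g)\dot g=E\,\Gamma(g)+\Gamma(g)E^*=Z.\qquad\square$$

### C. Building the Network

Let $\mathcal S$ be admissible and rooted. Fix a spanning tree of $\mathcal G^{\mathcal C}$ directed away from a vertex $r$, and a leaf $s\ne r$ of this tree. Let $n_j\le p-1$ be the depth of $j$, and let $I_s$ be the matrix whose only nonzero entry is a $1$ in position $(s,s)$.

**Lemma 4.** *If $g$ is regular, and $\nu=0$ or $\nu\in\mathcal P_1$, then $\Gamma(g)+\nu I_s$ is an interior point of $\mathcal A_k(\mathcal S)$.*

*Proof.* Let $P_{ji}=1$ for the tree edges $i\to j$. Let $N_{ji}=1+z$ for the edges of $\mathcal G^{\mathcal I}$, and $N_{ji}=z$ for the remaining edges of $\mathcal G^{\mathcal C}$. All other entries of $P$ and $N$ are zero. Put

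$$T=(I-zP)\operatorname{diag}(g)^{-1}+\varepsilon N,\qquad A=\operatorname{diag}(\sigma)^{-1}T.\tag{2}$$

Here $\sigma_r=1$ and $\sigma_j=\varepsilon$ for $j\ne r$, with one exception. If $\nu\ne0$, we set $\sigma_s=o/g_s$, where $o$ is a unit with $oo^*=\nu(z^k)$.

For small $\varepsilon\ne0$, locally uniformly in $g$, the matrix $A$ is a system with structure $\mathcal S$. Indeed, $\det T$ has no zero in the closed disc, and an off-diagonal entry of $T$ has a nonzero constant term exactly on $\mathcal G^{\mathcal I}$. Each entry on $\mathcal G^{\mathcal C}$ is not identically zero and has a zero in the closed disc, by Rouché's theorem in the case of tree edges. It therefore stays nonconstant after multiplication by any unit.

The sampled density is

$$\downarrow\big(T^{-1}\operatorname{diag}(\sigma_j\sigma_j^*)(T^{-1})^*\big),$$

which is smooth in $(g,\varepsilon)$, including at $\varepsilon=0$. At $\varepsilon=0$, column $r$ of $T^{-1}$ is $\Delta g$, and the only nonzero entry of column $s$ is $g_s$, in position $s$. The density there is $\Gamma(g)+\nu I_s$. Fact 3, applied with a small $\varepsilon\ne0$, finishes the proof. □

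### D. Proof of Theorem 1, Parts 1 and 2

1) ($k>p$.) Proposition 1 and Lemma 4 with $\nu=0$ give $\mathcal A_k(\mathcal S)=\mathcal P$.

2) ($k>p$, rational $\Psi$.) Let $A^0$ be the polynomial system (2) with every $g_j=1$, with $\nu=0$, and with a small $\varepsilon\ne0$. Its unsampled density $K$ has entries close to $z^{n_i-n_j}$. The matrix $\tilde\Psi$ with entries $\Psi_{ij}/K_{ij}$ is rational and close to $\Delta^*\Psi\Delta$, so it lies in $\mathcal P$.

Proposition 1 with zero delays gives units $g$ with $\downarrow(gg^*)=\tilde\Psi$. Let $g'$ be a polynomial vector close to $g$, and factor $\tilde\Psi=FF^*$. The derivative of $X\mapsto XX^*$ at $F$ has the right inverse $Z\mapsto F\,(F^{-1}Z(F^{-1})^*)^+$. Hence $\downarrow(g'g'^*)=F'F'^*$ for some causal $F'$ close to $F$. Both factors are rational by Fact 2. So

$$h=(FF'^{-1})(z^k)\,g'$$

is rational and close to $g$. It is a vector of units, and $\downarrow(hh^*)=\tilde\Psi$ by (1).

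The rational system $A^0(z^k)\operatorname{diag}(h)^{-1}$ has structure $\mathcal S$, by the argument about zeros in Lemma 4. Its sampled density has entries $K_{ij}\downarrow(h_ih_j^*)=\Psi_{ij}$.

3) ($k=p$.) Fix $\Psi\in\mathcal P$ and put $\nu=1/(\Psi^{-1})_{ss}$. Delete column $s$ of $\Psi$ to obtain $\Psi''$, and also row $s$ to obtain $\Psi'$. With $\Lambda=\Psi''\Psi'^{-1}$, the Schur complement formula reads

$$\Psi-\nu I_s=\Lambda\Psi'\Lambda^*.$$

Apply Lemma 2 to $\Psi'$, which has size $p-1<k$, and multiply the resulting vector by $\Lambda(z^k)$. We obtain $q\in W^p$ with $\downarrow(\chi^2qq^*)=\Psi-\nu I_s$.

Only $q_s$ can vanish on $J$. Approximate it by a nonzero Laurent polynomial, and replace $z$ by $\tau z$ in that polynomial, with $\tau$ near $1$, to move its zeros off $\mathbb T$. Lemma 1c now gives units $g$ with $\Gamma(g)$ arbitrarily close to $\Psi-\nu I_s$. We may take $g$ to be polynomial.

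Let $G$ be the square matrix with columns $(\Delta g)(\zeta^lz)$, so that $k\,\Gamma(g)(z^k)=GG^H$ on $\mathbb T$. Adding $\delta z^{k+j-n_j}$ to each $g_j$ makes $\det G$ a polynomial in $\delta$ whose leading coefficient is a nonzero Vandermonde determinant. So $\det G\not\equiv0$ after an arbitrarily small change. Replacing $g(z)$ by $g(\tau z)$ then moves the zeros of $\det G$ off $\mathbb T$.

Now $\Gamma(g)\in\mathcal P$, and $g$ is regular by Lemma 3. By Lemma 4, $\Psi$ is a limit of interior points of $\mathcal A_k(\mathcal S)$. □

**Remark 1.** *Suppose sensor $j$ has its own period and phase $t_j$, as in the periodically latent CDGs of [1], and that the periods have a common divisor $k>p$. The data are then part of the record $(x_j[kt+t_j])_j$. Sampling in this way replaces $n_j$ by $n_j-t_j$ in $\Gamma$, which Proposition 1 permits. All rooted admissible structures therefore remain indistinguishable.*

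## VI. RECOVERING STRUCTURE BELOW THE THRESHOLD

### A. Causal Cancellation

Sampling destroys most conditional independence statements. We use a different kind of statement, in which the direction of time enters through the filter.

**Definition 4.** *A set $U\subseteq[p]$ is **cancellable against** $B\subseteq[p]$ if there are causal filters $c_u$, $u\in U$, with square-summable coefficients and not all zero, such that the process $\sum_{u\in U}c_u(z)y_u$ is independent of the entire process $\mathbf y_B$.*

Equivalently, $c^\top\Psi_{UB}=0$ almost everywhere on $\mathbb T$ for some nonzero $c$ in the Hardy space $(H^2)^U$. This is a property of the sampled law alone.

**Theorem 2.** *Consider the condition*

$$|U'|>k\,\kappa(\mathrm{An}(B),U')\quad\text{for some }U'\subseteq U.\tag{3}$$

*For every system, (3) implies that $U$ is cancellable against $B$. For a generic system with a given admissible structure, the converse holds for all $U$ and $B$.*

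The structure here need not be rooted, and it may contain feedback.

### B. Proof of the Separation Theorem

For vertex sets $U,C$, write

$$\mathbf M_{UC}(z)=\big[\,M_{UC}(z)\ \ M_{UC}(\zeta z)\ \cdots\ M_{UC}(\zeta^{k-1}z)\,\big].$$

Recall that $M_{vu}=0$ unless $u\in\mathrm{An}(v)$.

1) (Condition (3) implies cancellation.) Put $C=\mathrm{An}(B)$. Let $X$ be a set of $\kappa(C,U')$ vertices meeting every path from $C$ to $U'$. Let $Y$ be the set of vertices that have a path to $U'$ avoiding $X$. Then $Y\cap C=\varnothing$ and $U'\subseteq X\cup Y$, and all parents of $Y$ lie in $X\cup Y$. From $AM=I$ we get

$$A_{YY}M_{YC}=-A_{YX}M_{XC}.$$

Since $\det A_{YY}(0)\ne0$, the matrix $M_{U'C}(z)$ has rank at most $|X|$.

Write $M_{U'C}(z)=\sum_{a\in[k]}z^aM_a(z^k)$ with each $M_a$ causal. For $z\ne0$, the matrix $[M_0\cdots M_{k-1}](z^k)$ has the same column space as $\mathbf M_{U'C}(z)$. Its rank is thus at most $k|X|<|U'|$. Cramer's rule gives a nonzero left null vector $c$ with entries in $W_+$. Then $c(z^k)^\top M_{U'C}(z)=0$, and

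$$c^\top\Psi_{U'B}=\ \downarrow\big(c(z^k)^\top M_{U'C}M_{BC}^*\big)=0.$$

2) (Generic rank.) Let $\mathcal S$ be admissible, and fix $z_0$ in the open disc with $z_0^k\notin\mathbb R$. Let $U,C$ be any sets such that $|U'|\le k\kappa(C,U')$ for all $U'\subseteq U$. We claim that $\mathbf M_{UC}(z_0)$ has full row rank for an open dense set of systems.

Partition $U$ as in Fact 4. Let $P_l$ be the adjacency matrix of a family of disjoint paths from $C$ onto $U_l$, with $(P_l)_{ji}=1$ for each edge $i\to j$. Let $D_l$ be diagonal, with entries $1$ on $U_l$ and $\tau>0$ elsewhere.

The points $\zeta^lz_0$ and their conjugates are distinct and nonzero. Real polynomials without constant term can therefore take arbitrary values at these $k$ points. So some $A\in\mathcal B_{\mathcal S}$ satisfies

$$A(\zeta^lz_0)=(I-P_l)D_l^{-1}\qquad\text{for all }l.$$

In block $l$ of $\mathbf M_{UC}(z_0)$, select the columns at which the paths onto $U_l$ start. As $\tau\to0$, the selected square matrix tends to a permutation matrix.

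The corresponding minor, formed with $\operatorname{adj}A$ in place of $A^{-1}$, is thus a continuous polynomial on $\mathcal B_{\mathcal S}$ that is not identically zero. It is nonzero on an open dense set, which proves the claim.

3) (A dense set without further cancellations.) Take a polynomial system $A$ with structure $\mathcal S$ for which the conclusion of step 2 holds for every pair $(U,C)$ considered there. Such systems are dense. The pairs $(\{v\},\{u\})$ show that $M_{vu}\not\equiv0$ for $u\in\mathrm{An}(v)$.

Choose distinct $\alpha_u\in(0,1)$, and multiply row $u$ of $A$ by $\exp(-\delta z/(1-\alpha_uz))$. For small $\delta>0$, this gives a nearby system with structure $\mathcal S$. Its unsampled density is $M\operatorname{diag}(d_u)M^*$, where $M=A^{-1}$ is rational and

$$d_u(z)=\exp\Big(\frac{\delta z}{1-\alpha_uz}+\frac{\delta}{z-\alpha_u}\Big).$$

Suppose that (3) fails for $(U,B)$, and that $c^\top\Psi_{UB}=0$ for the new system. By (1), for each $v\in B$,

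$$\sum_{l\in[k]}\ \sum_{u\in\mathrm{An}(v)}c(z^k)^\top M_{Uu}(\zeta^lz)\;M_{vu}\big(1/(\zeta^lz)\big)\;d_u(\zeta^lz)=0\tag{4}$$

almost everywhere on $\mathbb T$.

The left side is meromorphic in the disc with the points $\zeta^{-l}\alpha_u$ removed. On a thin annulus adjoining $\mathbb T$, it is holomorphic and converges to its boundary values in $L^2$. Its Laurent coefficients there are consequently zero, and (4) holds throughout the punctured disc.

At $z=\alpha_u$, every term of (4) is meromorphic except possibly the one indexed by $(0,u)$. The factor $d_u$ in that term has an essential singularity, so its coefficient must vanish identically. Since $M_{vu}\not\equiv0$, we conclude that

$$c(z^k)^\top M_{Uu}(z)\equiv0\qquad\text{for all }u\in C=\mathrm{An}(B).$$

Replacing $z$ by $\zeta^lz$ gives $c(z^k)^\top\mathbf M_{UC}(z)\equiv0$. This matrix has full row rank near $z_0$, so $c=0$.

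4) (Category.) Fix $(U,B)$ for which (3) fails. For $a\in U$ and integers $n\ge0$, $m\ge1$, consider the systems that have a cancelling filter with $\|c\|_2\le1$ and $|c_a[n]|\ge1/m$. This set is relatively closed, because the unit ball of $(H^2)^U$ is weakly compact and $\Psi$ depends continuously on $A$ in the uniform norm. By step 3, it has empty interior. Countably many such sets cover all the exceptions. □

### C. Sources and Bottlenecks

*Proof of Theorem 1, part 3.* Let $v\ne r$. Since $k<p$, there is a set $U$ of size $k+1$ containing $r$ and $v$. In any system in which $v$ is a source, $\kappa(\mathrm{An}(v),U)\le1$. By Theorem 2, $U$ is then cancellable against $\{v\}$.

In $\mathcal S$, the vertex $r$ belongs to $\mathrm{An}(v)$ and reaches every vertex. So $\kappa(\mathrm{An}(v),U')\ge1$ for every nonempty $U'$, and no proper subset of $U$ satisfies (3). The paths of length zero at $r$ and $v$ give $\kappa(\mathrm{An}(v),U)\ge2$, so $U$ itself does not satisfy (3) either. For a generic system with structure $\mathcal S$, then, $U$ is not cancellable against $\{v\}$. □

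The same argument locates internal bottlenecks. Let $D(v)$ be the set of vertices **dominated** by $v$, namely those $u$ for which every path from $r$ to $u$ meets $v$.

**Corollary 2.1.** *Let $\mathcal S$ be admissible and rooted at $r$, with an acyclic generative graph. For a generic system, a set $U$ of size $k+1$ containing $v$ is cancellable against $\{v\}$ if and only if $U\subseteq D(v)$. Hence, among such systems, the sampled law determines whether $|D(v)|>k$, and if so it determines $D(v)$.*

*Proof.* As above, (3) holds exactly when one vertex meets all paths from $\mathrm{An}(v)$ to $U$. That vertex must be $v$, because $v$ lies in both sets. Since $r\in\mathrm{An}(v)$, this implies $U\subseteq D(v)$.

Conversely, suppose a path from some $a\in\mathrm{An}(v)$ to some $u\in U$ avoids $v$. By acyclicity, any path from $r$ to $a$ also avoids $v$. Hence $u\notin D(v)$. □

In a tree, $D(v)$ consists of $v$ and its descendants. In a chain, the corollary recovers the first $p-k$ processes in their correct order.

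## VII. EXAMPLES AND DISCUSSION

### A. The Case $k=p$ Can Have Exceptions

Let $k=p=2$, and let the samples satisfy $\Psi_{00}=\Psi_{11}=1$ and $\Psi_{10}=\rho z^{-1}$ with $0<\rho<1$. Thus $y_1$ leads $y_0$ by one sample. By Theorem 1, these data could be explained with $0$ as the source if $k\ge3$. For $k=2$, such an explanation requires $\rho^2<1/2$.

To see this, let $d=|M_{00}|^2$ and $b=M_{10}/M_{00}\in W_+$. Put $\lambda=d(z)/2$, $u=z^2b(z)$, and $u'=z^2b(-z)$. On $\mathbb T$, equation (1) gives $d(-z)/2=1-\lambda$ and

$$\lambda u+(1-\lambda)u'=\rho,\qquad\lambda|u|^2+(1-\lambda)|u'|^2<1.$$

It follows that

$$|(u-\rho)(u'-\rho)|=\lambda(1-\lambda)|u-u'|^2<1-\rho^2.$$

The product on the left is analytic in the disc and equals $\rho^2$ at the origin. The maximum principle gives $\rho^2<1-\rho^2$.

### B. An Obstruction That Survives Perturbation

Let $\mathcal S$ be a star with center $0$. At each frequency, $\Psi$ is the sum of a positive semidefinite matrix of rank at most $k$ and a nonnegative diagonal matrix with zero first entry. Such sums form a closed set. The Schur complement of $\Psi_{00}$ differs from a diagonal matrix by rank at most $k-1$.

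Now take white data $\Psi=1\oplus\Sigma$, where $\Sigma$ is positive definite and tridiagonal with nonzero off-diagonal entries. Subtracting any diagonal matrix from $\Sigma$ leaves rank at least $p-2$. For $k\le p-2$, the star therefore misses a whole neighborhood of $\Psi$. So the period in Theorem 1, part 1, must grow linearly with $p$ even for rational data and approximate fits.

### C. Discussion

The systems constructed in Section V can have very high order and very little power in some band. Bounds on the order, or on the conditioning of the fast spectrum, may exclude them. Such bounds are additional assumptions, which the sampled law cannot confirm when $k>p$.

The converse in Theorem 2 uses unbounded memory, although the dense family in its proof has geometrically decaying coefficients. If $\Psi$ is rational, clearing denominators makes every pair of processes cancellable against any single process. The theorem therefore says what the law of a generic system determines, and it does not supply a test for finite-order data.

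Two cases remain open. We do not know whether $\mathcal A_p(\mathcal S)=\mathcal P$ for all rooted admissible $\mathcal S$ when $p\ge3$. We also have not treated true structures that contain a contemporaneous link with no lagged component.

## VIII. CONCLUSION

For linear Gaussian CDGs of unrestricted order with rooted admissible structure, causal aliasing has a sharp threshold at the number of processes. Above it, every such structure explains every sampled density in $\mathcal P$. At it, all of them explain a common open dense set. Below it, the sampled law generically identifies the source when there is one, and in the absence of feedback it identifies every set of more than $k$ processes that consists of a bottleneck and everything it dominates.
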